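# The Exact Cost of Adjusting Each Arm Separately in Randomized Controlled Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the cost of adjusting each arm of a trial with its own outcome models, as the empirical likelihood estimator of Liang and Yan (2020) does. We assume bounded fourth moments and a fixed number of learners with non-collinear, possibly wrong, limits. For the population treatment effect, we find the exact worst-case ratio of the estimator's asymptotic variance to that of the difference in means. The ratio never exceeds $4/3$, and $4/3$ is attainable precisely when no arm receives more than two thirds of the patients. We then consider every estimator that is a difference of two analyses, each of which sees all covariates but only its own outcomes and working model. In Gaussian linear trials with $p/n^2\to\infty$ and allocation between 1:2 and 2:1, securing a fraction $\rho$ of the oracle variance reduction under correct models forces a worst-case inflation of $4/(3+\sqrt{1-\rho})$. A shrunken empirical likelihood estimator attains this bound. The obstruction persists without supplied working models, in a correctly specified sparse linear model with 2:1 allocation, small noise, and a sparsity at which only the larger arm can learn. Finally, adding models can multiply the variance of the empirical likelihood estimator by an arbitrarily large factor.

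## 1 Introduction

In randomized controlled trials (RCTs), the difference in means estimates the average treatment effect (ATE) without any outcome model. Covariate adjustment aims to improve on it, and two guarantees are commonly sought. The adjusted estimator should be efficient when the working models are right, and it should do no harm when they are wrong.

Many adjustment methods work on one arm at a time. Tsiatis et al. (2008) recommended fitting the two outcome regressions separately, so that model building is shielded from the treatment comparison. Wager et al. (2016) combined this approach with machine learning (ML) and data splitting. Their estimator is a difference of two adjusted arm means, neither of which uses the outcomes or the fitted model of the other arm.

Empirical likelihood (EL) offers a choice on this point. Zhang (2018) balanced the predictions for both arms, whereas Tan et al. (2020) balanced in each arm only the predictions for that arm. Liang and Yan (2020) followed the second route in their Machine learning and Data-splitting based Empirical Likelihood (MDEL) estimator. They proved that it is efficient with one risk-consistent learner per arm. Their simulations also led them to suggest that, with several learners, it is no less efficient than a regular estimator built on a single learner. Arm-specific calibration remains in use; see Arbour et al. (2026) and van der Laan and van der Laan (2026).

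It is known that adjustment can do harm (Freedman, 2008), and that least squares on the same covariates within each arm asymptotically cannot (Lin, 2013). The work closest to ours is Cohen and Fogarty (2024). In a finite-population framework, they showed that recalibrating each arm on its own prediction, as in Guo and Basse (2023), does not prevent harm, while calibrating on both predictions does. Bannick et al. (2025) gave related guarantees under covariate-adaptive randomization. To our knowledge, neither the size of the possible loss nor the necessity of sharing information between arms has been determined. Our results are as follows.

1. For any covariate law and any given libraries of working models, we find the worst-case variance inflation of MDEL. Its maximum over libraries is $4/3$, unless one arm holds more than two thirds of the patients.
2. In high-dimensional two-arm Gaussian trials, we find the exact trade-off between gain and harm over all estimators that analyze the arms separately. No regularity or linearity of the estimator is assumed. None that keeps the efficiency of MDEL under correct models has a better worst-case guarantee.
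3. We exhibit the same obstruction in a sparse linear model with 2:1 allocation, where everything is learned from the trial. The forced inflation tends to $4/3$ as the noise vanishes.

The first result uses the geometry of two projections (Halmos, 1969). The second uses the Hunt–Stein averaging idea and the undetectability of dense signals when $p\gg n^2$ (cf. Ingster et al., 2010). The third uses the all-or-nothing phenomenon of Reeves et al. (2019) and a characteristic function argument of Diaconis and Freedman (1984). We prove the versions that we need.

Section 2 introduces the notation and reviews MDEL. Section 3 states the results. Section 4 discusses their practical use, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Notations and Reviews

### 2.1 The Model Setup

There are $J\ge2$ arms, indexed by $d=0,\dots,J-1$. The vectors $(X_i,Y_i(0),\dots,Y_i(J-1))$, $i=1,\dots,n$, are independent and identically distributed, with $X_i\in\mathbb R^p$. Their law may depend on $n$. The assignments $D_i$ are independent of these vectors, and we observe $(X_i,D_i,Y_i)$ with $Y_i=Y_i(D_i)$. We condition on the assignments and assume that the arm sizes satisfy $n_d/n\to\pi_d>0$. Write $\pi_{\max}=\max_d\pi_d$.

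Let $\theta_d=\mathrm E\,Y(d)$. The estimand is $\theta=\sum_dc_d\theta_d$, for fixed nonzero $c_d$. With two arms we take $(c_1,c_0)=(1,-1)$, which gives the population ATE. The difference in means is $\widehat\theta_{\rm dim}=\sum_dc_d\bar Y_d$. The asymptotic variance of an estimator always refers to $\sqrt n(\widehat\theta-\theta)$.

### 2.2 Regression Adjustment

For centered functions $h=(h_d)_d$ of $X$, consider
$$
\widehat\theta(h)=\sum_dc_d\Big\{\bar Y_d-\frac1{n_d}\sum_{i:D_i=d}h_d(X_i)+\frac1n\sum_{i=1}^nh_d(X_i)\Big\}.
$$
Let $\mathcal H$ be the Hilbert space of centered, square-integrable functions of $(X,Y(0),\dots,Y(J-1))$. Define $z,\mathbf h\in\mathcal H^J$ and an orthogonal projection $Q$ on $\mathcal H^J$ by
$$
z_d=\frac{c_d\{Y(d)-\theta_d\}}{\sqrt{\pi_d}},\qquad 
\mathbf h_d=\frac{c_dh_d}{\sqrt{\pi_d}},\qquad 
(Qv)_d=\sqrt{\pi_d}\sum_e\sqrt{\pi_e}\,v_e .
$$
Up to $o_p(n^{-1/2})$, the error of $\widehat\theta(h)$ is the sum over $d$ of the arm-$d$ averages of $c_d\{Y(d)-\theta_d-h_d\}+\pi_d\sum_ec_eh_e$. Its asymptotic variance is therefore
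$$
V(h)=\|z-(I-Q)\mathbf h\|^2=\|Qz\|^2+\|(I-Q)(z-\mathbf h)\|^2. \tag{1}
$$
In particular, $V_{\rm dim}=\|z\|^2$. With two arms, (1) becomes
$$
V(h)=\mathrm{Var}\{Y(1)-Y(0)\}+\frac{\mathrm{Var}[\pi_0\{Y(1)-h_1\}+\pi_1\{Y(0)-h_0\}]}{\pi_0\pi_1}. \tag{2}
$$
The semiparametric efficiency bound $V^*$ is the value of $V(h)$ at $h_d=\mathrm E\{Y(d)\mid X\}-\theta_d$.

### 2.3 The MDEL Estimator

Each arm is divided evenly among a fixed number $K$ of folds. Let $\widehat g_k^{(d)}$ be a vector of $r_d$ predictors of $Y(d)$, trained outside fold $k$, with $r_d$ fixed. In MDEL they are trained on arm $d$. For patient $i$ in fold $k(i)$, put
$$
G_i^{(d)}=\widehat g^{(d)}_{k(i)}(X_i)-\frac1n\sum_{l=1}^n\widehat g^{(d)}_{k(l)}(X_l).
$$
Within arm $d$, the weights $\widehat p_i$ maximize $\prod p_i$ subject to $p_i\ge0$, $\sum p_i=1$ and $\sum p_iG_i^{(d)}=0$. We use uniform weights if $r_d=0$ or if there is no positive solution. Define
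$$
\widehat\theta_{\rm mdel}=\sum_dc_d\sum_{i:D_i=d}\widehat p_iY_i,\qquad
\widehat\theta^{[t]}=(1-t)\widehat\theta_{\rm dim}+t\,\widehat\theta_{\rm mdel},\quad 0<t\le1 .
$$
For two arms, $\widehat\theta^{[1]}$ is the estimator of Liang and Yan (2020).

## 3 The Cost of Separate Adjustment in RCTs

### 3.1 The Worst-Case Variance of the MDEL Estimator

We impose the following conditions for every $d$.

- **(A1)** $\mathrm E\{Y(d)-\theta_d\}^4$ is bounded in $n$.
- **(A2)** There is a nonrandom vector function $g^{(d)}$, possibly depending on $n$, such that $\int\|\widehat g_k^{(d)}-g^{(d)}\|^2\,dP_X\to0$ in probability for each $k$. The centered fourth moments of $g^{(d)}(X)$ are bounded, and the eigenvalues of its covariance matrix are bounded away from zero.

Condition (A2) requires stable, non-collinear learners. None of them has to be correct.

We call the span $\mathcal L_d\subset\mathcal H$ of the centered components of $g^{(d)}$ the *library* of arm $d$. Let $\Pi_d$ be the orthogonal projection onto $\mathcal L_d$, and put
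$$
f_d=\Pi_d\{Y(d)-\theta_d\},\qquad V_t=V(tf).
$$

**Proposition 1.** *Under (A1) and (A2), $\widehat\theta^{[t]}=\widehat\theta(tf)+o_p(n^{-1/2})$. Along any subsequence on which $V_t\to v$, $\sqrt n(\widehat\theta^{[t]}-\theta)$ converges in law to $N(0,v)$.*

This is a standard EL expansion. We include a proof because Proposition 3 of Liang and Yan (2020) prints the control-arm adjustment with the opposite sign.

The worst case is governed by the finite-rank operator
$$
M=\sum_d\pi_d\Pi_d ,
$$
whose eigenvalues lie in $[0,1]$. They depend on the allocation, the libraries and the covariate law, but not on the outcomes. With $\rho=t(2-t)$, define
$$
\psi_t(\lambda)=1-\frac{\rho(1-\lambda)}2+\sqrt{\frac{\rho^2(1-\lambda)^2}4+t^2\lambda(1-\lambda)} .
$$
For MDEL itself, $\psi_1(\lambda)=\{1+\lambda+\sqrt{(1-\lambda)(1+3\lambda)}\}/2$.

**Theorem 2.** *Fix the allocation, the covariate law and the libraries. Over all square-integrable potential outcomes with $V_{\rm dim}>0$,*
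$$
\max\frac{V_t}{V_{\rm dim}}=\max\{\psi_t(\lambda):\lambda=0\text{ or }\lambda\text{ is an eigenvalue of }M\}.
$$
*The maximum equals one if and only if all libraries coincide. Otherwise it is attained by outcomes that are linear combinations of the working models.*

Maximizing over the libraries gives a constant that depends only on the largest arm. Let
$$
\kappa_t=\begin{cases}
4/(4-t),&\pi_{\max}\le(3-t)/(4-t),\\
\psi_t(\pi_{\max}),&\text{otherwise.}
\end{cases}
$$

**Corollary 3.** *For all libraries and outcome laws, $V_t\le\kappa_tV_{\rm dim}$. For every allocation, equality is attained with Gaussian covariates, linear outcomes and one linear model per arm. In particular, $V_1\le\frac43V_{\rm dim}$, and the ratio $4/3$ is attainable if and only if $\pi_{\max}\le2/3$.*

The universal constant also applies outside linear calibration.

**Proposition 4.** *If $\mathrm{Cov}\{h_d(X),Y(d)-h_d(X)\}\ge0$ for every $d$, then $V(h)\le\frac43V_{\rm dim}$.*

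Suppose that $h_d$ minimizes $\mathrm{Var}\{Y(d)-h\}$ plus a penalty, and that multiplying $h$ by a number in $[0,1]$ preserves feasibility and does not raise the penalty. Differentiating in the multiplier at one verifies the hypothesis. Proposition 4 thus covers the population fits of Lasso, SCAD, ridge and isotonic regression.

### 3.2 A Lower Bound for All Separated Estimators

We now ask whether a better analysis of each arm could avoid this cost. From here to the end of Section 3 there are two arms, and
$$
X\sim N(\mu,I_p),\qquad Y(d)=\theta_d+\beta_d^\top(X-\mu)+\sigma_d\varepsilon_d, \tag{3}
$$
with independent standard normal errors. The analyst of arm $d$ is supplied with a working model $x\mapsto\gamma_d^\top x$, where $\gamma_d=0$ means no model. By (2),
$$
V^*=\|\beta_1-\beta_0\|^2+\frac{\sigma_1^2}{\pi_1}+\frac{\sigma_0^2}{\pi_0},\qquad
V_{\rm dim}=V^*+\frac{\|\pi_0\beta_1+\pi_1\beta_0\|^2}{\pi_0\pi_1}. \tag{4}
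$$

An estimator is **separated** if it equals $T_1-T_0$, where $T_d$ is a measurable function of all covariates and assignments, the outcomes in arm $d$, the vector $\gamma_d$, and a random seed shared by the analysts. Each analyst may test, refit or discard the supplied model, with unlimited computation. The difference in means, MDEL and the estimator of Wager et al. (2016) are separated. Zhang's estimator is not.

We say that $\widehat\theta$ *has risk at most $W$ on a class* if, for every $B<\infty$,
$$
\limsup_{n\to\infty}\ \sup\Big[\mathrm E\min\{n(\widehat\theta-\theta)^2,B\}-W\Big]\le0 .
$$
The supremum is over the class, and $W$ may depend on the parameters. Because of the truncation, a lower bound on this risk cannot be caused by rare large errors.

Let $\mathcal G$ be the class (3) with $\|\beta_d\|\le1$, $\|\gamma_d\|\le1$, $0<\sigma_d\le1$ and unrestricted $(\mu,\theta_1,\theta_0)$. Let $\mathcal G_{\rm cor}$ be the subclass in which both working models are correct, that is, $\gamma_d=\beta_d$.

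**Theorem 5.** *Suppose that $p/n^2\to\infty$. Let $0<\rho\le1$ and $t=1-\sqrt{1-\rho}$. There is a separated estimator with both*

*(i) risk at most $V_{\rm dim}-\rho(V_{\rm dim}-V^*)$ on $\mathcal G_{\rm cor}$, and*

*(ii) risk at most $\kappa V_{\rm dim}$ on $\mathcal G$,*

*if and only if $\kappa\ge\kappa_t$. The estimator $\widehat\theta^{[t]}$ based on the supplied models attains $\kappa=\kappa_t$. When $1/3\le\pi_1\le2/3$, the condition is*
$$
\kappa\ge\frac4{3+\sqrt{1-\rho}} .
$$

At $\rho=1$, property (i) is efficiency under correct models. MDEL therefore has the best worst-case guarantee among separated estimators with this property. Moreover, $\kappa_t>1$ for every $t>0$, so a separated estimator cannot guarantee any positive share of the gain without sometimes doing harm.

### 3.3 A Correctly Specified Sparse Model

In Theorem 5, each analyst holds a working model that the other does not see. We next show that unequal arm sizes alone can create such private information.

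Take $\pi_1=2/3$, $K\ge3$ and a fixed $\sigma>0$. Let $\mathcal B\subset\mathbb R^p$ consist of the vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. We assume the following.

- **(A3)** $p/s\to\infty$ and $s\log(p/s)/n\to\tau$, where
$$
\frac16\log\Big(1+\frac1{\sigma^2}\Big)+\frac13<\tau<\frac{K-1}{3K}\log\Big(1+\frac1{2\sigma^2}\Big).
$$

This interval is nonempty for all sufficiently small $\sigma$. Under (A3), the treated arm is large enough to learn a vector in $\mathcal B$, and the control arm is not.

For $j\in\{-1,0,1\}$, let $\mathcal S_j$ be the class (3) with
$$
\beta_1\in\mathcal B,\qquad\beta_0=j\beta_1,\qquad\sigma_1=\sigma_0=\sigma,\qquad\gamma_1=\gamma_0=0,
$$
and unrestricted $(\mu,\theta_1,\theta_0)$. Define
$$
V_j^*=(1-j)^2+\tfrac92\sigma^2,\qquad W_j(u)=V_j^*+\tfrac12(1+2j-u)^2 .
$$
On $\mathcal S_j$, the efficiency bound is $V_j^*$ and $V_{\rm dim}=W_j(0)$. The *risk on $\mathcal S_j$* means the smallest constant risk bound on that class, possibly infinite.

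**Theorem 6.** *Under (A3), the following hold.*

*(a) For every separated estimator there is a real $u$ such that its risk on $\mathcal S_j$ is at least $W_j(u)$ for all three values of $j$.*

*(b) If the learner in each arm is least squares over $\mathcal B$ with an intercept, then MDEL has asymptotic variance $W_j(1)$ on $\mathcal S_j$.*

*(c) If both arms are instead calibrated on the treated-arm learner, the asymptotic variance is $V_j^*$ for all three values of $j$.*

Suppose that a separated estimator is efficient on $\mathcal S_0$, as MDEL is, or that it matches MDEL on the constant-effect class $\mathcal S_1$. Then $u\ge1$, and its risk on $\mathcal S_{-1}$, relative to the difference in means, is at least
$$
\frac{W_{-1}(1)}{W_{-1}(0)}=1+\frac1{3(1+\sigma^2)} .
$$
This tends to $4/3$ as $\sigma\to0$. Also, any strict improvement over the difference in means on $\mathcal S_1$ forces $u>0$, and hence a strict loss on $\mathcal S_{-1}$. By (c), these losses are caused by separation.

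## 4 Practical Implications

The known remedy is to calibrate every arm on the union of the libraries, after removing collinear models. The projection onto a common library commutes with $Q$. By (1), the resulting variance is the minimum of $V(h)$ over all adjustments from that library. This is the principle behind Zhang (2018) and Cohen and Fogarty (2024). The models can still be built by separate teams, who need only exchange their predictions before the final calibration. Theorems 5 and 6 show that, in their settings, some exchange is necessary.

If the analyses must remain separate, Theorem 2 gives a bound that involves only the joint law of the predictions. For two arms with one model each, let $\varrho$ be the correlation between the models. The relevant eigenvalues of $M$ are
$$
\lambda_\pm=\tfrac12\Big\{1\pm\sqrt{1-4\pi_0\pi_1(1-\varrho^2)}\Big\}.
$$
Shrinkage lowers the worst case at a known price. For allocation between 1:2 and 2:1, averaging MDEL with the difference in means keeps three quarters of the gain under correct models and limits the inflation to $8/7$.

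## 5 Numerical Examples

All values in this section are computed from the formulas above, for a 1:1 trial. Table 1 shows that the possible loss remains appreciable even when the two working models are highly correlated.

**Table 1.** Worst-case ratio $V_1/V_{\rm dim}$ with one model per arm.

| Correlation $\varrho$ | 0 | 1/3 | 0.7 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| Ratio | 1.309 | 1.333 | 1.290 | 1.194 | 1.068 | 1 |

In the following examples, $U_1,U_2,U_3$ are independent standard normal covariates.

**Example 1 (Equality in Corollary 3).** For $0<c<1$, let
$$
Y(d)=cU_1+(2d-1)\sqrt{1-c^2}\,U_2,\qquad g^{(d)}=Y(d)-U_1 .
$$
Then $f_d=g^{(d)}/2$, and (2) gives $V_1/V_{\rm dim}=1+(1-c)(1+3c)/4$. The ratio is $4/3$ at $c=1/3$. The potential outcomes have correlation $2c^2-1$, so harm also occurs when they are positively correlated. At correlation $1/2$, the ratio is about $1.12$.

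**Example 2 (Adding models).** Let $Y(1)=Y(0)=U_1+\alpha^2\varepsilon$, with independent standard normal noise and $\alpha>0$. Take $g^{(1)}=U_1+\alpha U_2$ and $g^{(0)}=U_1-\alpha U_2$. Now add the true regression $U_1$ to the treated library and the irrelevant model $U_3$ to the control library. Formula (2) gives Table 2.

**Table 2.** Asymptotic variances in Example 2.

| Estimator | Variance |
|---|---|
| Wager et al. (2016), original models | $4\alpha^4$ |
| MDEL, original models | $4\alpha^4+4\alpha^4/(1+\alpha^2)^2$ |
| MDEL, enlarged libraries | $4\alpha^4+\alpha^2/(1+\alpha^2)$ |

As $\alpha\to0$, the last variance exceeds both of the others by an unbounded factor. The dominance of multiple models suggested by Liang and Yan (2020) therefore does not hold in general, even up to a constant. This does not contradict multiple robustness, since the control library contains no correct model.

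## 6 Conclusions and Further Discussions

We have found the exact worst-case cost of calibrating each arm on its own stable working models. In high-dimensional Gaussian trials, no separated estimator improves on the trade-off attained by shrinking MDEL.

The upper bounds concern population effects. For the finite-population effect, the term $\|Qz\|^2$ is absent from (1), and there is no finite constant. Theorem 2 and Corollary 3 describe MDEL only under (A1) and (A2), and the lower bounds are proved for two arms. Two questions remain open: (i) the trade-off in Theorem 5 when $p=O(n^2)$; (ii) its form for more than two arms.

## Appendix: Lemmas and Proofs

### Lemmas

**Lemma 1.** *Let $\bar G$, $S$ and $C$ be the averages over arm $d$ of $G_i$, $G_iG_i^\top$ and $G_i(Y_i-\theta_d)$. Assume (A1), $\bar G=O_p(n^{-1/2})$, $\max_i\|G_i\|=o_p(\sqrt n)$, and that $S$ and $S^{-1}$ are $O_p(1)$. Then*
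$$
\sum_{i:D_i=d}\widehat p_iY_i=\bar Y_d-C^\top S^{-1}\bar G+o_p(n^{-1/2}).
$$

*Proof.* On the ball $\|\ell\|\le L/\sqrt n$, we have $\max_i|\ell^\top G_i|=o_p(1)$. The average of $\log(1+\ell^\top G_i)$ is therefore $\ell^\top\bar G-\frac12\ell^\top S\ell\{1+o_p(1)\}$, uniformly on the ball. For large $L$, it is negative on the boundary with probability arbitrarily close to one. It then has an interior maximizer $\ell$, and the Lagrange conditions give $\widehat p_i=\{n_d(1+\ell^\top G_i)\}^{-1}$.

Apply the identity $1/(1+x)=1-x/(1+x)$ to the constraint and to the weighted mean. With Cauchy–Schwarz, this gives
$$
\bar G=\{S+o_p(1)\}\ell,\qquad \sum\widehat p_i(Y_i-\theta_d)=\bar Y_d-\theta_d-\ell^\top\{C+o_p(1)\}.
$$
The claim follows. ∎

**Lemma 2.** *Let $\mathbf X$ be an $n\times p$ standard Gaussian matrix. Let $v\sim N(0,I_p/p)$ and $\xi\sim N(0,I_n)$ be independent of it. If $p/n^2\to\infty$, the total variation distance between the laws of $(\mathbf X,\mathbf Xv)$ and $(\mathbf X,\xi)$ tends to zero.*

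*Proof.* Given $\mathbf X$, the vector $\mathbf Xv$ is $N(0,\Sigma)$ with $\Sigma=\mathbf X\mathbf X^\top/p$. Since $\mathrm E\operatorname{tr}\Sigma=n$, the Kullback–Leibler divergence is $-\frac12\mathrm E\log\det\Sigma$. By Bartlett's decomposition, $\det\Sigma$ is a product of variables $\chi^2_{p-i}/p$, $0\le i<n$. Jensen's inequality and $\mathrm E(1/\chi^2_m)=1/(m-2)$ bound the divergence by
$$
\frac12\sum_{i=0}^{n-1}\log\frac p{p-i-2}=O(n^2/p).
$$
Pinsker's inequality completes the proof. ∎

For model (3), write $w_d=1-\pi_d$ and $Z=\sqrt n(\bar X_1-\bar X_0)$, where $\bar X_d$ is the covariate mean in arm $d$. Let $\bar X$ be the overall mean. A superscript $\circ$ denotes centering within an arm. The vector $Z$ is normal with covariance $\{(\pi_0\pi_1)^{-1}+o(1)\}I_p$ and is independent of the centered data.

**Lemma 3.** *Consider finitely many sequences of priors on the coefficients $(\beta_d,\gamma_d,\sigma_d)_{d=0,1}$, with $\|\beta_d\|$ and $\sigma_d$ bounded in probability. There is a common sequence of priors on $(\mu,\theta_1,\theta_0)$ under which, after a change of $o(1)$ in total variation, any separated estimator satisfies*
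$$
\sqrt n(\widehat\theta-\theta)=O+\sum_dw_d\beta_d^\top Z+\sum_dH_d(\mathcal C,\gamma_d,Y_d^\circ)+o_p(1). \tag{5}
$$
*Here $\mathcal C$ consists of $(X_i-\bar X)_i$ and an independent seed. The functions $H_d$ and the law of the seed are the same for all the priors. Given the coefficients, $O$ is centered normal with variance $V^*+o_p(1)$ and is independent of $(\mathcal C,Y_1^\circ,Y_0^\circ)$.*

*Proof.* Set $H_d=c_d\sqrt n(T_d-\bar Y_d)$ and
$$
O=\sqrt n\{(\beta_1-\beta_0)^\top(\bar X-\mu)+\sigma_1\bar\varepsilon_1-\sigma_0\bar\varepsilon_0\}.
$$
Substitution gives (5), except that $H_d$ also depends on $\Lambda=(\bar X,\bar Y_1,\bar Y_0)$.

The vector $\Lambda$ is $(\mu,\theta_1,\theta_0)$ plus a shift determined by the coefficients, the $X_i-\mu$ and the errors. Draw $(\mu,\theta_1,\theta_0)$ uniformly from a cube. For fixed $n$, the expected total variation distance between this uniform law and its shift tends to zero as the cube grows. Choose the cube so that the distance is at most $1/n$ under every prior. We may then replace $\Lambda$ by an independent uniform vector, which we include in the seed. The assertion about $O$ follows from the independence of Gaussian sample means and deviations. ∎

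We use Lemma 3 with the following consequence of the definition of risk. Suppose that the risk is at most a bounded $W$ on a class, the prior probability of the class tends to one, and $W\to w$ in prior probability. Then the left side of (5) is tight, and each subsequential limit has second moment at most $w$. To see this, pass to the limit at fixed $B$ and then let $B\to\infty$.

**Lemma 4.** *Assume (A3), and let $\beta$ be uniform on $\mathcal B$. Observe an $N\times p$ standard Gaussian matrix $\mathbf X$ and $y=\mathbf X\beta+\sigma\varepsilon$.*

*(a) If $N/n\to\frac23(1-1/K)$, least squares over $\mathcal B$ satisfies $\|\widehat\beta-\beta\|\to0$ in probability.*

*(b) If $N/n\to1/3$ and $\widetilde\beta$ is drawn from the posterior, then $\widetilde\beta^\top\beta\to0$ in probability. Moreover, $\widehat\beta^\top\beta\to0$ for every estimator $\widehat\beta$ of unit norm.*

*Proof.* Condition (A3) implies $s=o(n)$. Fix $\epsilon>0$.

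(a) Suppose that $b\in\mathcal B$ shares exactly $s-l$ signed entries with $\beta$, and put $x=l/s$. Then $\|b-\beta\|^2\ge2x$. The probability that $b$ fits at least as well as $\beta$ is at most
$$
\mathrm E\exp\Big\{-\frac{\|\mathbf X(b-\beta)\|^2}{8\sigma^2}\Big\}
\le\Big(1+\frac x{2\sigma^2}\Big)^{-N/2}
\le\Big(1+\frac1{2\sigma^2}\Big)^{-xN/2}.
$$
There are at most $\binom sl\binom{2p}l\le\exp\{xs\log(p/s)+O(s)\}$ such vectors. By the upper inequality in (A3), the union bound over $x\ge\epsilon$ tends to zero.

(b) Let $\phi_v$ be the $N(0,vI_N)$ density, and put $L(b)=\phi_{\sigma^2}(y-\mathbf Xb)/\phi_{1+\sigma^2}(y)$. Its average $\bar L$ over $\mathcal B$ is the likelihood ratio of the data against the law in which $y$ is independent of $\mathbf X$. Hence $\Pr(\bar L\le1/n)\le1/n$.

If $b^\top\beta=q$, then $\mathbf Xb$ is $q\mathbf X\beta$ plus independent normal noise of variance $1-q^2$. Thus
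$$
\mathrm E\{L(b)\mid\beta,\mathbf X\beta,y\}=\frac{\phi_{1+\sigma^2-q^2}(y-q\mathbf X\beta)}{\phi_{1+\sigma^2}(y)}=\exp[N\{F(q)+o_p(1)\}],
$$
uniformly in $q\in[-1,1]$, where
$$
F(q)=\frac12\log\frac{1+\sigma^2}{1+\sigma^2-q^2}+\frac{q(1-q)}{1+\sigma^2-q^2}
\le|q|\Big\{\frac12\log(1+\sigma^{-2})+1\Big\}.
$$
The inequality uses the convexity of the first term.

The fraction of $b\in\mathcal B$ with $b^\top\beta=q$ is at most $2^s(s/p)^{|q|s}$, because the supports must share at least $|q|s$ positions. There are at most $2s+1$ values of $q$. By the lower inequality in (A3) and Markov's inequality, the contribution to $\bar L$ from $|q|\ge\epsilon$ is exponentially small in $n$, with probability tending to one. Dividing by $\bar L$ proves the first assertion.

For the second, let $\Omega=\mathrm E(\beta\beta^\top\mid\mathbf X,y)$. Then
$$
\mathrm E(\widehat\beta^\top\beta)^2\le\mathrm E\|\Omega\|_F\le\{\mathrm E(\widetilde\beta^\top\beta)^2\}^{1/2}\to0 .\qquad∎
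$$

### Proofs

**Proof of Proposition 1**

Fix $d$ and write $\varsigma_k=\widehat g_k^{(d)}-g^{(d)}$. Conditioning on the training data, one fold at a time, gives $n^{-1}\sum_i\|\varsigma_{k(i)}(X_i)\|^2=o_p(1)$. Together with the moment conditions, this implies
$$
S=\mathrm{Var}(g^{(d)})+o_p(1),\qquad C=\mathrm{Cov}\{g^{(d)},Y(d)\}+o_p(1),\qquad\max_i\|G_i\|=o_p(\sqrt n).
$$
The estimation errors contribute
$$
\sum_i\Big\{\frac{1(D_i=d)}{n_d}-\frac1n\Big\}\varsigma_{k(i)}(X_i)
$$
to $\bar G$. Within each fold, the coefficients sum to zero, up to a rounding error of $O(1/n)$, and their squares sum to $O(1/n)$. Conditional Chebyshev bounds make this contribution $o_p(n^{-1/2})$. The remaining part of $\bar G$ is $O_p(n^{-1/2})$.

Lemma 1 now gives the expansion, since
$$
f_d=\mathrm{Cov}\{g^{(d)},Y(d)\}^\top\mathrm{Var}(g^{(d)})^{-1}(g^{(d)}-\mathrm Eg^{(d)}).
$$
Lyapunov's theorem and (1) give the limit law. When $v=0$, Chebyshev's inequality suffices. ∎

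**Proof of Theorem 2**

Let $\Pi=\operatorname{diag}(\Pi_d)$ act on $\mathcal H^J$. By (1),
$$
V_t=\|\{I-t(I-Q)\Pi\}z\|^2 .
$$
Define the isometry $\iota\varphi=(\sqrt{\pi_d}\,\varphi)_d$. Then $Q=\iota\iota^*$ and $M=\iota^*\Pi\iota$. For a unit eigenvector $\varphi$ of $M$ with eigenvalue $\lambda\in(0,1)$, put
$$
A=\frac{\Pi\iota\varphi}{\sqrt\lambda},\qquad B=\frac{(I-\Pi)\iota\varphi}{\sqrt{1-\lambda}} .
$$
These vectors are orthonormal, and their span is invariant under both $\Pi$ and $Q$. On this plane, $\Pi$ projects onto $A$, and $Q$ projects onto $\sqrt\lambda A+\sqrt{1-\lambda}B$. For $z=xA+yB$,
$$
(I-Q)(z-t\Pi z)=\omega(\sqrt{1-\lambda}\,A-\sqrt\lambda\,B),\qquad
\omega=(1-t)x\sqrt{1-\lambda}-y\sqrt\lambda . \tag{6}
$$
Consequently,
$$
V_t=(x\sqrt\lambda+y\sqrt{1-\lambda})^2+\omega^2
=\{1-\rho(1-\lambda)\}x^2+2t\sqrt{\lambda(1-\lambda)}\,xy+y^2. \tag{7}
$$
The largest eigenvalue of this quadratic form is $\psi_t(\lambda)$, which exceeds one.

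Orthogonal eigenvectors of $M$ give orthogonal planes. Let $\mathcal R$ be the orthogonal complement of all these planes. It is invariant under $\Pi$ and $Q$. The range of $Q$ in $\mathcal R$ is $\iota\{\ker M\oplus\ker(I-M)\}$. The projection $\Pi$ annihilates the first summand and fixes the second, so $\Pi$ and $Q$ commute on $\mathcal R$. There $(I-Q)\Pi$ is an orthogonal projection, and $V_t\le\|z\|^2$. This proves the upper bound.

For equality, choose a plane with the largest $\psi_t(\lambda)$ and a maximizing vector $z$ in it. Set $Y(d)=\sqrt{\pi_d}\,z_d/c_d$. These outcomes belong to $\sum_e\mathcal L_e$, since $\varphi$ does.

Finally, $M$ has no eigenvalue in $(0,1)$ exactly when it is the identity on its range $\sum_e\mathcal L_e$. Since $M\varphi=\varphi$ holds exactly when $\Pi_d\varphi=\varphi$ for all $d$, this means that the libraries coincide. In that case, outcomes independent of $X$ attain the ratio one. ∎

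**Proof of Corollary 3**

For $k>0$, the characteristic polynomial of (7) shows that
$$
\psi_t(\lambda)\ge1+k\quad\Longleftrightarrow\quad(1-\lambda)(t^2\lambda-k\rho)\ge k^2 .
$$
The last expression on the left is concave in $\lambda$, so $\psi_t$ is unimodal. Maximizing that expression shows that a solution exists exactly when $t^2-k\rho\ge2tk$, that is, when $k\le t/(4-t)$. Hence $\psi_t$ has maximum $4/(4-t)$, attained only at $\lambda_t=(3-t)/(4-t)$.

Suppose that $\pi_{\max}=\pi_e>\lambda_t$. We have
$$
\pi_e\Pi_e\preceq M\preceq\pi_e\Pi_e+(1-\pi_e)I .
$$
Weyl's inequalities on $\sum_d\mathcal L_d$ place every eigenvalue of $M$ in $[0,1-\pi_e]\cup[\pi_e,1]$. On the second interval, $\psi_t\le\psi_t(\pi_e)$ by unimodality. On the first, $\psi_t(\lambda)\le\psi_t(1-\lambda)\le\psi_t(\pi_e)$, because replacing $\lambda$ by $1-\lambda$ only increases the coefficient of $x^2$ in (7). This proves the bound.

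For attainment, take $X\sim N(0,I_J)$ and $g^{(d)}=e_d^\top X$. Move the unit vectors $e_d$ continuously from an orthonormal system to a common vector. The largest eigenvalue of $M$ moves from $\pi_{\max}$ to one, so it takes the value $\max(\pi_{\max},\lambda_t)$. Apply Theorem 2. ∎

**Proof of Proposition 4**

Expanding (1) gives the identity
$$
4V_{\rm dim}-3V(h)=\|z+\mathbf h-3Q\mathbf h\|^2+4\langle\mathbf h,z-\mathbf h\rangle .
$$
The inner product equals $\sum_dc_d^2\,\mathrm{Cov}\{h_d,Y(d)-h_d\}/\pi_d$, which is nonnegative. ∎

**Proof of Theorem 5**

*Attainment.* The EL weights do not change when a nonzero $\gamma_d$ is normalized. Proposition 1 therefore applies along every sequence in $\mathcal G$, after passing to a subsequence on which each $\gamma_d$ is always zero or always nonzero. Corollary 3 gives (ii) with $\kappa=\kappa_t$. On $\mathcal G_{\rm cor}$, formula (2) gives $V_t=V^*+(1-t)^2(V_{\rm dim}-V^*)$, which is (i).

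For the converse, let a separated estimator satisfy (i) and (ii).

*Step 1: An extremal configuration.* Take the two-dimensional example from the proof of Corollary 3, with model directions $e_d\in\mathbb R^2$. Write the coefficient vector of $Y(d)$ as $a_d+b_d$, with $a_d$ parallel and $b_d$ orthogonal to $e_d$. Rescale both outcomes by a common factor so that $\|a_d+b_d\|^2\le1/2$. By (2), the adjustment $(u_1f_1,u_0f_0)$ has variance
$$
\Phi(u_1,u_0)=\|a_1+b_1-a_0-b_0\|^2+\frac1{\pi_0\pi_1}\Big\|\sum_dw_d\{b_d+(1-u_d)a_d\}\Big\|^2 .
$$
This function is convex, and $\Phi(t,t)=\kappa_t\Phi(0,0)>\Phi(0,0)>0$.

By (1), (6) and the orthogonality of $A_d$ and $B_d$, its partial derivative in $u_d$ at $(t,t)$ is $-2\omega x\sqrt{1-\lambda}\,\|A_d\|^2$. The two derivatives cannot have opposite signs. Their sum is positive by convexity, so both are nonnegative. Hence
$$
\Phi(u_1,u_0)\ge\kappa_t\Phi(0,0)\qquad\text{whenever }u_1,u_0\ge t. \tag{8}
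$$

*Step 2: Three priors.* Let $\Gamma$ be a $p\times2$ matrix with independent $N(0,1/p)$ entries, so that $\Gamma^\top\Gamma\to I_2$ in probability. Fix $0<\sigma^2\le1/2$.

- Under prior $\mathrm I_d$, arm $d$ has $\beta_d=\gamma_d=\Gamma a_d$ and noise variance $\sigma^2+\|b_d\|^2$. The other arm has $\beta=\gamma=0$ and noise variance $\sigma^2$.
- Under prior $\mathrm{II}$, both arms have $\gamma_d=\Gamma a_d$, $\beta_d=\Gamma(a_d+b_d)$ and noise variance $\sigma^2$.

With probability tending to one, $\mathrm I_1$ and $\mathrm I_0$ give members of $\mathcal G_{\rm cor}$, and $\mathrm{II}$ gives a member of $\mathcal G$.

Apply Lemma 3, and add independent standard normal vectors $\widetilde\varepsilon_d\in\mathbb R^{n_d}$ to the seed. Under each prior, define
$$
N_d=H_d(\mathcal C,0,\sigma\widetilde\varepsilon_d^\circ),\qquad
R_d=w_d\gamma_d^\top Z+H_d(\mathcal C,\gamma_d,Y_d^\circ)+N_{1-d}.
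$$
Thus $R_d$ is a fixed function of $(\mathcal C,\gamma_d,Y_d^\circ)$.

Under $\mathrm I_d$, the error (5) has the law of $O+R_d+o_p(1)$, and $O$ is asymptotically independent of $R_d$. By (i) and (4), $R_d$ is tight, and every subsequential limit satisfies
$$
\mathrm ER_d^2\le\frac{(1-t)^2w_d^2\|a_d\|^2}{\pi_0\pi_1}. \tag{9}
$$

*Step 3: Neither analyst detects the misspecification.* Under $\mathrm{II}$, let $e_d^\perp$ be a unit vector orthogonal to $e_d$, and put $v_d=\Gamma e_d^\perp$. This vector is independent of $\gamma_d$. By Lemma 2, at a cost of $o(1)$ in total variation, we may replace $(v_d^\top(X_i-\mu))_i$ by an independent standard normal vector $\xi$.

After this replacement, $(\mathcal C,\gamma_d,Y_d^\circ)$ has exactly its law under $\mathrm I_d$. The variable $v_d^\top Z$ becomes $\sqrt n(\bar\xi_1-\bar\xi_0)$. It is independent of that triple, since $Y_d^\circ$ involves only centered values of $\xi$. Applying this argument to each $d$ separately shows that (9) also holds under $\mathrm{II}$, and that $R_d$ is asymptotically independent of $v_d^\top Z$.

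*Step 4: The risk under $\mathrm{II}$.* Put $\zeta=\Gamma^\top Z$ and $N=N_1+N_0$. Equation (5) becomes
$$
\sqrt n(\widehat\theta-\theta)=O+\sum_dw_db_d^\top\zeta+R_1+R_0-N+o_p(1).
$$
By (ii) and (9), $N$ is tight. Pass to a subsequence along which $(O,\zeta,R_1,R_0,N)$ converges in law, and use the same letters for the limits. They are all square integrable, again by (ii) and (9). The limit $O$ is independent of the others.

Before the limit, $\zeta$ given $\mathcal C$ is $N(0,\|Z\|^2I_2/p)$, and $\|Z\|^2/p\to(\pi_0\pi_1)^{-1}$. In the limit, therefore, $\zeta\sim N(0,I_2/(\pi_0\pi_1))$, and $\zeta$ is independent of $N$.

By Step 3, the linear projection of $R_d$ on $\zeta$ is a multiple of $e_d^\top\zeta$. By (9), it can be written as $(1-u_d)w_da_d^\top\zeta$ with $|1-u_d|\le1-t$. If $a_d=0$, the projection vanishes and we take $u_d=t$. In either case, $u_d\ge t$.

Projecting the limiting error on $(O,\zeta)$ shows that its second moment is at least $\Phi(u_1,u_0)+\sigma^2/(\pi_0\pi_1)$. Now (ii) and (8) give
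$$
\kappa\Big\{\Phi(0,0)+\frac{\sigma^2}{\pi_0\pi_1}\Big\}\ge\kappa_t\Phi(0,0)+\frac{\sigma^2}{\pi_0\pi_1}.
$$
Letting $\sigma\to0$ yields $\kappa\ge\kappa_t$.

Finally, $\lambda_t\ge2/3$. Hence $\kappa_t=4/(4-t)=4/(3+\sqrt{1-\rho})$ whenever $\pi_{\max}\le2/3$. ∎

**Proof of Theorem 6**

An orthogonal transformation turns $m$ centered observations from one arm into $m-1$ independent observations with zero means. Lemma 4 therefore applies to the centered data.

(a) Draw $\beta_1=\beta$ uniformly from $\mathcal B$ and apply Lemma 3. Construct the three experiments on one probability space, with the same $\mathcal C$ and $Y_1^\circ$. Let $y^\circ=X_0^\circ\beta+\sigma\varepsilon^\circ$, where $X_0^\circ$ is the centered control design. Take $Y_0^\circ=jy^\circ$ for $j=\pm1$, and independent centered noise $\sigma\widetilde\varepsilon^\circ$ for $j=0$. By symmetry of the errors, each experiment has the required law.

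Write $E_j$ for $H_1+H_0$ in experiment $j$, and put $\zeta=\beta^\top Z$. The error (5) is
$$
O_j+\frac{1+2j}3\,\zeta+E_j+o_p(1).
$$
The term $H_1$ is common to the three experiments. Every difference $E_j-E_{j'}$ is thus a function of $\mathcal D=(\mathcal C,y^\circ,\widetilde\varepsilon^\circ)$.

We claim that $\zeta$ is asymptotically independent of $\mathcal D$. The posterior of $\beta$ given $\mathcal D$ depends only on $(X_0^\circ,y^\circ)$. For a posterior draw $\widetilde\beta$, the pair $(\beta,\widetilde\beta)$ is therefore independent of $Z$. Let $\chi(v)=\mathrm E(e^{iv\zeta}\mid\mathcal D)$, and write $\mathrm{Var}(Z)=\nu_nI_p$, where $\nu_n\to9/2$. By Lemma 4(b),
$$
\mathrm E|\chi(v)|^2=\mathrm E\exp\big(-\nu_nv^2\|\beta-\widetilde\beta\|^2/2\big)\to e^{-9v^2/2},
\qquad \mathrm E\chi(v)\to e^{-9v^2/4}.
$$
Hence $\chi(v)\to e^{-9v^2/4}$ in $L^2$, which proves the claim.

There is nothing to prove for indices $j$ with infinite risk. For the others, $E_j$ is tight. Pass to a joint subsequential limit, which is square integrable and in which $O_j$ is independent of $(\zeta,E_j)$. By the claim, $\mathrm{Cov}(E_j,\zeta)$ is the same for all these $j$. Write its value as $-(u/3)\mathrm{Var}(\zeta)$. Projection on $(O_j,\zeta)$ bounds the risk below by
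$$
V_j^*+\frac92\Big(\frac{1+2j-u}3\Big)^2=W_j(u).
$$

(b) The learner is $\widehat g(x)=\bar Y_{\rm tr}+\widehat\beta^\top(x-\bar X_{\rm tr})$, where the bars denote training means. It is equivariant under signed permutations of the coordinates, so the conclusions of Lemma 4 hold for it uniformly over $\beta\in\mathcal B$. The training means are independent of $\widehat\beta$, which gives $\widehat g(\mu)=\theta_d+o_p(1)$.

In the treated arm, Lemma 4(a) verifies (A2) with the true regression as the limit.

In the control arm, given the training data, $(\widehat g(X),Y(0))$ is normal. Its first component has variance one, and the covariance is $j\widehat\beta^\top\beta=o_p(1)$ by Lemma 4(b). Conditioning one fold at a time gives $S=1+o_p(1)$, $C=o_p(1)$, $\bar G=O_p(n^{-1/2})$ and $\max_i|G_i|=o_p(\sqrt n)$. By Lemma 1, the weighted control mean is $\bar Y_0+o_p(n^{-1/2})$.

Formula (2), with $h_1=\beta^\top(x-\mu)$ and $h_0=0$, now gives the variance $V_j^*+2j^2=W_j(1)$.

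(c) Both arms satisfy (A2) with the library spanned by $\beta^\top(X-\mu)$. This library contains both centered regressions, so Proposition 1 gives the variance $V_j^*$. ∎
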